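# On the sampling threshold and the exact error of sparse grid least squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Existing error bounds for least squares regression on a sparse grid with $N_k$ degrees of freedom require about $N_k\log N_k$ uniformly distributed samples. We show that in three or more dimensions $\alpha N_k$ samples suffice for every $\alpha>1$, with splines of any degree. The threshold $1$ is optimal, and so is the order of the exponent in the failure probability.

We also replace the known upper bound on the expected error by an asymptotic equality. For piecewise linear sparse grids, this gives the leading constant of the error and the optimal coupling between grid size and sample size, with and without noise.

## 1 Introduction

In function regression, an unknown function $g$ on $\Omega=[0,1]^m$ has to be recovered from $n$ possibly noisy values at random points. Least squares fitting on a sparse grid of level $k$ is a standard method for this task, as it involves only $N_k\asymp 2^kk^{m-1}$ unknowns. Since the data are usually given in advance, one needs to know how fine a grid they support and which error results.

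Building on Cohen, Davenport and Leviatan [8], Bohn [5] treated piecewise linear sparse grids and uniformly distributed points. If $n/\log n\ge C_m(1+\theta)N_k$, the problem is stable with probability at least $1-2n^{-\theta}$. For $g\in H^s_{\rm mix}$ with $0<s\le2$, the expected squared error of the truncated solution is then

$$\mathcal O\left(2^{-2sk}k^{m-1}+n^{-\theta}+\sigma^2N_k/n\right).\tag{1}$$

Without noise, this gives the rate $n^{-2s}(\log n)^{(2s+1)m-1}$. Later work on hyperbolic wavelet regression [16, 20] and on general Hilbert spaces [18] reached $n^{-2s}(\log n)^{2sm}$ for $s>1/2$ and bases of sufficiently high order. These results keep the logarithmic oversampling, as does the recent analysis of plain least squares in [14]. The optimal order $n^{-2s}(\log n)^{2s(m-1)}$ is attained in [13], even in the worst case, but with selected points and weights.

In this paper, we keep the random points, the unweighted fit and the error criterion of [5], and prove the following for $m\ge3$.

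- For every $\alpha>1$, the problem is stable if $n\ge\alpha N_k$. The failure probability decays faster than any power of $n$ (theorem 3).
- Under this condition, (1) holds for all $\theta$ and extends to splines of any degree $d\ge1$. For $s<d+1$, the noiseless rate is $n^{-2s}(\log n)^{2s(m-1)}$ (corollary 1).
- For $d=1$ and every $g\in H^2_{\rm mix}$ with $\partial_1^2\cdots\partial_m^2g\ne0$, the expected squared error, with unstable samples discarded, equals
$$(1+o(1))\,\frac{nE_k^2+N_k\bar\sigma^2}{n-N_k}.$$
Here $\bar\sigma^2$ is the mean noise variance and $E_k$ is the best approximation error, whose leading constant we compute. Without noise, the best ratio $n/N_k$ is $5/4$ (corollary 2).

For $m=2$, the stability and error statements hold if $\alpha$ exceeds a constant. The noise term above agrees asymptotically with that of Gaussian design and with Mourtada's lower bound for arbitrary random designs [21].

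Section 2 fixes the regression setting, and section 3 introduces the spline spaces. Section 4 contains the analysis, first for general search spaces and then for sparse grids. Section 5 lists what remains open.

## 2 Least-squares regression

Let $\rho$ be a probability measure on $\Omega$ and let $g\in L_2(\rho)$. Integrals and the norms $\|\cdot\|_p$ refer to $\rho$. We observe $g(\mathbf t_i)+\varepsilon_i$ for $i=1,\dots,n$, where the pairs $(\mathbf t_i,\varepsilon_i)$ are independent copies of $(\mathbf t,\varepsilon)$ with

$$\mathbf t\sim\rho,\qquad \mathbb E[\varepsilon\mid\mathbf t]=0,\qquad \mathbb E[\varepsilon^2\mid\mathbf t]\le\sigma^2,\qquad\bar\sigma^2:=\mathbb E\varepsilon^2 .$$

Let $V$ be an $N$-dimensional space of bounded functions, and let the entries of $\nu:\Omega\to\mathbb R^N$ form an orthonormal basis of $V$. We write

$$\nu_i:=\nu(\mathbf t_i),\qquad A_i:=\sum_{j\le i}\nu_j\nu_j^T,\qquad M_u:=\int u\,\nu\nu^T\,\mathrm d\rho .$$

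The analysis depends on the basis-independent quantities

$$\kappa(\mathbf t):=|\nu(\mathbf t)|^2=\sup_{0\ne f\in V}\frac{f(\mathbf t)^2}{\|f\|_2^2},\qquad S:=\sup\kappa,\qquad L:=\sup_{0\ne f\in V}\frac{\|f\|_4^4}{\|f\|_2^4}.$$

They satisfy $1\le L\le S$.

A least squares solution $f_{n,V}$ minimizes $\sum_i(f(\mathbf t_i)-g(\mathbf t_i)-\varepsilon_i)^2$ over $f\in V$. Fix $c>0$ and put $\mathcal E_i:=\{A_i\succeq cnI\}$. On $\mathcal E_n$, the solution is unique and stable:

$$\|f_{n,V}\|_2^2\le\frac1{cn}\sum_i(g(\mathbf t_i)+\varepsilon_i)^2 .$$

In the spirit of the conditioned estimator of [9], we set $\hat f:=f_{n,V}$ on $\mathcal E_n$ and $\hat f:=0$ otherwise. Let $P_V$ be the orthogonal projection onto $V$ and let $h:=g-P_Vg$. Then

$$\mathrm{Err}:=\mathbb E\|\hat f-g\|_2^2=\|h\|_2^2+R+\mathbb P[\mathcal E_n^c]\,\|P_Vg\|_2^2,\qquad R:=\mathbb E\left[1_{\mathcal E_n}\|f_{n,V}-P_Vg\|_2^2\right].\tag{2}$$

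If $|g|\le r$, the estimator in [5] is the truncation $\tau_rf_{n,V}$ to $[-r,r]$. It satisfies

$$\mathbb E\|\tau_rf_{n,V}-g\|_2^2\le\mathrm{Err}+4r^2\,\mathbb P[\mathcal E_n^c],\tag{3}$$

so our upper bounds carry over to it.

## 3 Spline spaces and sparse grids

Here and in section 4.2, $\rho$ is the Lebesgue measure. Unless stated otherwise, constants $C$ depend only on $m$ and on the degree $d\ge1$.

Let $X_l$ be the space of $C^{d-1}$ splines of degree $d$ on $[0,1]$ with uniform mesh width $2^{-l}$, and let $P_l$ be the orthogonal projection onto it. Put $Q_0:=P_1$ and $Q_j:=P_{j+1}-P_j$ for $j\geq1$. The range $U_j$ of $Q_j$ has dimension $2^j$ for $j\ge1$. With $|\mathbf j|=j_1+\dots+j_m$ and $Q_{\mathbf j}=\bigotimes_\mu Q_{j_\mu}$, the sparse grid space is

$$V_k:=\bigoplus_{|\mathbf j|<k}U_{j_1}\otimes\dots\otimes U_{j_m},\qquad \sum_{|\mathbf j|<k}2^{|\mathbf j|}\le N_k:=\dim V_k=(1+o(1))\frac{2^kk^{m-1}}{(m-1)!}.$$

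For $d=1$, this is the space of [5], whose level indices correspond to ours by $j_\mu=\max(l_\mu,1)-1$.

We use two classical facts [11, 12]. The Gram matrix $G$ of the $L_2$-normalized B-splines $\varphi_a$ of $X_l$ has its spectrum in $[1/C,C]$, and $|(G^{-1})_{ab}|\le Ce^{-|a-b|/C}$. Since $P_l$ has the kernel $\sum_{a,b}(G^{-1})_{ab}\varphi_a(x)\varphi_b(y)$, it follows that

$$|Q_j(x,y)|+2^{-j}|\partial_xQ_j(x,y)|\le C2^je^{-2^j|x-y|/C}.\tag{4}$$

In particular, $\chi_j(x):=2^{-j}Q_j(x,x)-1$ satisfies $|\chi_j|\le C$ and $\operatorname{Lip}\chi_j\le C2^j$.

**Lemma 1.** *For every Lipschitz function $u$, every interval $I\subset[0,1]$ and every $f\in U_j$,*

$$\Big|\int_Iu\chi_j\Big|\le C2^{-j}\left(\|u\|_\infty+|I|\operatorname{Lip}u\right),\tag{5}$$

$$\|uf-Q_j(uf)\|_2+2^{-j/2}\|uf-Q_j(uf)\|_\infty\le C2^{-j}\operatorname{Lip}(u)\,\|f\|_2.\tag{6}$$

*Proof.* With the dual basis $\tilde\varphi_a$, we have $\int_IP_l(x,x)\,\mathrm dx=\sum_a\int_I\varphi_a\tilde\varphi_a$. Each B-spline supported in $I$ contributes $1$. At most $C$ others meet $I$, and each contributes at most $C$ in modulus. The sum is therefore $2^l|I|+\mathcal O(1)$. Hence $|\int_I\chi_j|\le C2^{-j}$ for all $I$, and integration by parts gives (5).

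The function in (6) equals $\int Q_j(x,y)(u(x)-u(y))f(y)\,\mathrm dy$. Both bounds follow from (4), by the inequalities of Young and Cauchy–Schwarz. □

Let $H^s_{\rm mix}$ be the $m$-fold Hilbert tensor product of $H^s(0,1)$. We write $h_k:=g-P_{V_k}g$ and $E_k:=\|h_k\|_2$. Jackson's inequality [12] gives $\|Q_jg\|_2\le C2^{-(d+1)j}\|g\|_{H^{d+1}}$. By real interpolation, $\sum_j2^{2sj}\|Q_jg\|_2^2\le C_s\|g\|_{H^s}^2$ for $0<s<d+1$. Taking tensor products yields the well-known bounds

$$E_k^2\le C_s2^{-2sk}\|g\|^2_{H^s_{\rm mix}}\cdot\begin{cases}1,&0<s<d+1,\\ k^{m-1},&s=d+1.\end{cases}\tag{7}$$

## 4 Error analysis

### 4.1 Well-posedness and error decay

The matrix Chernoff bound used in [5, 8] requires $n\gtrsim S\log N$. In the following substitute, the logarithm multiplies only $L$, and $S$ has the constant one. By comparison, Oliveira's fourth moment bound [22] requires $n\gtrsim LN$, and the sharp edge theorem of [7] assumes concentration for all projections of large rank.

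**Theorem 1 (Smallest eigenvalue).** *If $0<\sqrt\lambda<a:=\sqrt n-\sqrt S-\frac12$, then*

$$\mathbb P[\lambda_{\min}(A_n)\le\lambda]\le N\exp\left(-(a-\sqrt\lambda)^2/L\right).$$

The proof uses a smoothed form of Lehner's variational formula [19] as a potential. Kathuria [17] uses potentials derived from this formula, and their optimality equation, for matrix discrepancy. The rank-one update comes from the barrier method [3, 23], and the treatment of the trace exponential from [1]. The only results we need are the Golden–Thompson and Peierls–Bogoliubov inequalities [6] for symmetric matrices:

$$\operatorname{tr}e^{H+Y}\le\operatorname{tr}(e^He^Y),\qquad \log\operatorname{tr}e^{H+Y}\ge\log\operatorname{tr}e^H+\frac{\operatorname{tr}(e^HY)}{\operatorname{tr}e^H}.$$

*Proof.* The map $\Phi(Z):=\int(\nu^TZ\nu)\,\nu\nu^T$ preserves positive semidefiniteness and is self-adjoint for the trace inner product. Moreover, $\Phi(I)\preceq SI$, and $\|\Phi(zz^T)\|\le L|z|^2$ by Cauchy–Schwarz. For $\eta,\beta>0$, define

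$$\Psi_\beta(A):=\min_{Z\succ0}\operatorname{tr}\exp\left(\eta\,(Z^{-1}+\beta^2\Phi(Z)-A)\right)\ \ge\ e^{-\eta\lambda_{\min}(A)}.$$

Testing with a top eigenvector of $Z$ shows $\|\Phi(Z)\|\ge\|Z\|$. The objective therefore tends to infinity with $\|Z\|+\|Z^{-1}\|$, and the minimum exists.

Fix $A$ and $\beta$. Let $Z$ be a minimizer, let $H$ be the corresponding exponent, and put $D:=e^H/\operatorname{tr}e^H$ and $\bar q:=\operatorname{tr}(\Phi(D)Z)\geq0$. The derivative with respect to $Z$ vanishes, which means

$$D=\beta^2Z\Phi(D)Z.\tag{8}$$

*Adding a sample.* Let $\nu=\nu(\mathbf t)$, $z=Z\nu$ and $q=\nu^TZ\nu$. In the definition of $\Psi_\beta(A+\nu\nu^T)$, we insert

$$(Z^{-1}+\nu\nu^T)^{-1}=Z-zz^T/(1+q).$$

The exponent becomes $H-Y$ with $Y=\eta\beta^2\Phi(zz^T)/(1+q)\succeq0$. By (8), $\operatorname{tr}(DY)=\eta\,\nu^TD\nu/(1+q)$. Since $e^{-Y}\preceq I-Y/(1+\|Y\|)$, the Golden–Thompson inequality gives

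$$\frac{\Psi_\beta(A+\nu\nu^T)}{\Psi_\beta(A)}\le1-\frac{\eta\,\nu^TD\nu}{1+q+\eta L\beta^2|z|^2}.$$

Under the probability measure $\nu^TD\nu\,\mathrm d\rho$, the mean of $q$ is $\bar q$. By (8), the mean of $\beta^2|z|^2$ is $\beta^2\operatorname{tr}(\Phi(D)Z^2)=1$. Jensen's inequality now yields

$$\mathbb E\,\Psi_\beta(A+\nu\nu^T)\le\Psi_\beta(A)\exp\left(-\frac{\eta}{1+\eta L+\bar q}\right).\tag{9}$$

*Changing $\beta$.* Let $\beta'>\beta$ and $Z'\succ0$. Expanding $(\beta Z-\beta'Z')Z'^{-1}(\beta Z-\beta'Z')\succeq0$ and using (8), we obtain

$$\operatorname{tr}\left(D(Z'^{-1}+\beta'^2\Phi(Z'))\right)=\operatorname{tr}\left(\Phi(D)(\beta^2ZZ'^{-1}Z+\beta'^2Z')\right)\ge2\beta\beta'\bar q .$$

For $(Z',\beta')=(Z,\beta)$, the left side equals $2\beta^2\bar q$. The Peierls–Bogoliubov inequality therefore shows

$$\Psi_\beta(A)\le\Psi_{\beta'}(A)\exp\left(-2\eta\beta(\beta'-\beta)\bar q\right).\tag{10}$$

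*Iteration.* For $b>0$, put $\beta_i:=b(\sqrt{n-i}+\frac12)$, so that $2\beta_i(\beta_{i-1}-\beta_i)\ge b^2$. For all $\bar q\geq0$,

$$(1+\eta L+\bar q)^{-1}+b^2\bar q\ge2b-b^2(1+\eta L).$$

Applying (9) and (10) conditionally on $A_{i-1}$, we get

$$\mathbb E\,\Psi_{\beta_i}(A_i)\le e^{-\eta(2b-b^2(1+\eta L))}\,\mathbb E\,\Psi_{\beta_{i-1}}(A_{i-1}).$$

The choice $Z=I/(\beta_0\sqrt S)$ gives $\Psi_{\beta_0}(0)\le Ne^{2\eta\beta_0\sqrt S}$. As $S\le n$, we have $\beta_0\sqrt S\le b\sqrt n(\sqrt S+\frac12)$. With $b\sqrt n=a/(1+\eta L)$, it follows that

$$\mathbb E\,e^{-\eta\lambda_{\min}(A_n)}\le N\exp\left(-\frac{\eta a^2}{1+\eta L}\right).$$

Markov's inequality with $1+\eta L=a/\sqrt\lambda$ completes the proof. □

We turn to the error. For fixed $\alpha>1$, $\Lambda\ge1$ and $c>0$, assume

$$n\ge\max(\alpha N,4),\qquad S\le\Lambda N,\qquad\mathbb P[\mathcal E_{n-3}^c]\le n^{-2}.\tag{11}$$

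Until the end of this subsection, constants depend only on $\alpha$, $\Lambda$ and $c$. Limits refer to a sequence of problems that satisfy (11) and

$$L/N\to0,\qquad\|\kappa/N-1\|_1\to0.\tag{12}$$

The ratio $\gamma:=N/n$ may tend to zero. We put $B_i:=1_{\mathcal E_i}A_i^{-1}$ and $q_i(\mathbf t):=\nu(\mathbf t)^TB_i\nu(\mathbf t)$. Then $\|B_i\|\le C/n$ and $0\le q_i\le C\gamma$. The next lemma adapts the leave-one-out method of random matrix theory [2].

**Lemma 2.** *Under (11) and (12), we have for $i\in\{n-2,n-1\}$*

$$\mathbb E\Big\|q_i-\frac\gamma{1-\gamma}\Big\|_1=o(\gamma),\qquad\Big\|n\,\mathbb E|B_i\nu(\cdot)|^2-\frac{\gamma}{(1-\gamma)^3}\Big\|_1=o(\gamma).$$

*Proof.* Fix $\lambda\in[0,1]$. In this proof, we use the more general definition $B_j:=1_{\mathcal E_j}(A_j+\lambda nI)^{-1}$, with $q_j$ changed accordingly. Put

$$\bar q:=\mathbb Eq_i,\qquad\mu:=\int\bar q,\qquad u:=\frac1{1+\bar q},\qquad u_0:=\frac1{1+\mu}.$$

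On $\mathcal E_{i-1}$, the Sherman–Morrison formula gives $|q_i(\mathbf t)-q_{i-1}(\mathbf t)|\le(\nu_i^TB_{i-1}\nu(\mathbf t))^2$. The second moment of the right side is at most $L\,\mathbb E|B_{i-1}\nu(\mathbf t)|^4\le CL\gamma^2/n^2$. By the Efron–Stein inequality and (11), uniformly in $\mathbf t$,

$$\operatorname{Var}q_i(\mathbf t)\le n\,\mathbb E(q_i(\mathbf t)-q_{i-1}(\mathbf t))^2\le C\gamma^2L/n=o(\gamma^2).\tag{13}$$

Next, the symmetry of the samples implies

$$\mathbb P[\mathcal E_{i+1}]\,I=(i+1)\,\mathbb E[B_{i+1}\nu_{i+1}\nu_{i+1}^T]+\lambda n\,\mathbb EB_{i+1}.$$

Let $\|\cdot\|_*$ denote the trace norm. On $\mathcal E_i$, we have $B_{i+1}\nu_{i+1}=B_i\nu_{i+1}/(1+q_i(\mathbf t_{i+1}))$ and $\|B_{i+1}-B_i\|_*\le C\gamma/n$. The event $\mathcal E_i^c$ contributes at most $CN/n^2$ in this norm. Since $\|M_w\|_*\le S\|w\|_1$, replacing $q_i$ by $\bar q$ costs $o(N)$ by (13). Thus

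$$\|I-n(\mathbb EB_i)M_{u+\lambda}\|_*=o(N),\qquad\|n\,\mathbb EB_i-M_{u+\lambda}^{-1}\|_*=o(N),\tag{14}$$

where the second relation follows from the first and $u\ge1/C$.

Taking the trace in the first relation gives $\int\bar q(u+\lambda)=\gamma+o(\gamma)$. For the second, we use $M_w^{-1}\preceq M_{1/w}$. This is the Schur complement inequality for the positive semidefinite matrix $\left(\begin{smallmatrix}M_w&I\\I&M_{1/w}\end{smallmatrix}\right)$. Together with (12) and the concavity of $x\mapsto((1+x)^{-1}+\lambda)^{-1}$, it yields

$$\mu\le\gamma\int\frac1{u+\lambda}+o(\gamma)\le\frac{\gamma}{u_0+\lambda}+o(\gamma).$$

Combining the two trace estimates, we find

$$u_0^2\int\frac{(\bar q-\mu)^2}{1+\bar q}=\mu(u_0+\lambda)-\int\bar q(u+\lambda)\le o(\gamma).$$

Hence $\|u-u_0\|_1\to0$, and (14) becomes $\|n\,\mathbb EB_i-(u_0+\lambda)^{-1}I\|_*=o(N)$. Since $\int|\nu^TX\nu|\le\|X\|_*$, we conclude from (12) that $\|\bar q-\gamma/(u_0+\lambda)\|_1=o(\gamma)$. In particular, $\mu/(1+\mu)+\lambda\mu=\gamma+o(\gamma)$.

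Let $\mu_\lambda\le\mu_0=\gamma/(1-\gamma)$ be the positive solution of $x/(1+x)+\lambda x=\gamma$. The derivative of the left side is bounded away from zero for bounded $x\ge0$. Therefore

$$\|\bar q-\mu_\lambda\|_1=o(\gamma).\tag{15}$$

For $\lambda=0$, this and (13) prove the first claim.

For the second, we indicate $\lambda$ by a superscript. The spectral theorem and the equation for $\mu_\lambda$ give, for $\lambda>0$,

$$\Big|n|B_i^{(0)}\nu|^2-\frac{q_i^{(0)}-q_i^{(\lambda)}}\lambda\Big|\le C\lambda\gamma,\qquad\frac{\mu_0-\mu_\lambda}\lambda=\mu_\lambda(1+\mu_0)(1+\mu_\lambda)=\frac\gamma{(1-\gamma)^3}+\mathcal O(\lambda\gamma).$$

We apply (15) at $0$ and at $\lambda$, and then let $\lambda\to0$. □

**Theorem 2 (Expected regression error).** *Let $v:=h^2+\mathbb E[\varepsilon^2\mid\mathbf t=\cdot\,]$ and $\bar v:=\int v=\|h\|_2^2+\bar\sigma^2$. Under (11), we have $R\le C\bar vN/n$. If also (12) holds and the functions $v/\bar v$ are uniformly integrable, then*

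$$R=(1+o(1))\,\frac{N}{n-N}\,\bar v .$$

*Proof.* We have $R=\mathbb E|B_n\sum_i\nu_i(h(\mathbf t_i)+\varepsilon_i)|^2=R_1+R_2$ with

$$R_1=n\,\mathbb E\left[v(\mathbf t_n)|B_n\nu_n|^2\right],\qquad R_2=n(n-1)\,\mathbb E\left[h(\mathbf t_{n-1})h(\mathbf t_n)\,\nu_{n-1}^TB_n^2\nu_n\right].$$

We restrict $R_1$ to $\mathcal E_{n-1}$ and $R_2$ to $\mathcal E_{n-2}$. These events are independent of the arguments of $v$ and $h$, respectively. By (11), the change is therefore at most $C\gamma\bar v/n$.

After this restriction,

$$R_1=\int vF,\qquad F:=n\,\mathbb E\frac{|B_{n-1}\nu(\cdot)|^2}{(1+q_{n-1})^2}\le C\gamma .$$

Under (12), lemma 2 shows that the bounded functions $F/\gamma-1/(1-\gamma)$ tend to zero in $L_1$. Uniform integrability then gives $R_1=(1+o(1))\bar v\gamma/(1-\gamma)$.

For $R_2$, write $B=B_{n-2}$, $a=1/(1+q_{n-2})$ and $p=|B\nu|^2$. Denote the last two points by $x,y$, and put $z=\nu(x)^TB\nu(y)$ and $z'=\nu(x)^TB^2\nu(y)$. The Woodbury formula gives

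$$B_n\nu(x)=\frac{a(y)^{-1}B\nu(x)-zB\nu(y)}{a(x)^{-1}a(y)^{-1}-z^2},$$

where the denominator is at least $1$. The same holds with $x$ and $y$ interchanged. Consequently,

$$\nu(x)^TB_n^2\nu(y)=a(x)a(y)\big[z'-z\,(a(x)p(x)+a(y)p(y))\big]+\mathcal O\big(z^2(|z'|+|z|/n)\big).$$

For fixed $x$, the integral of the remainder over $y$ is at most

$$C\|z\|_4^2\left(\|z'\|_2+\|z\|_2/n\right)\le C\sqrt L\,N^{3/2}n^{-4}.$$

By symmetry and $2|h(x)h(y)|\le h(x)^2+h(y)^2$, the remainder contributes at most $C\gamma^2\sqrt{L/N}\,\bar v$ to $|R_2|$.

The main term, multiplied by $h(x)h(y)$, integrates to $|Bb|^2-2b^TBb'$ with $b=\int ha\nu$ and $b'=\int ha^2p\,\nu$. Bessel's inequality gives $|b'|\le C\gamma\|h\|_2/n$. Since $\int h\nu=0$, it also gives

$$|b|^2\le\int h^2\,(a-(1-\gamma))^2\le\int v\,\Big(q_{n-2}-\frac\gamma{1-\gamma}\Big)^2 .$$

Thus $\mathbb E|b|^2\le C\gamma^2\bar v$. Under the additional assumptions, lemma 2 improves this to $o(\gamma^2\bar v)$. The main term contributes at most $C(\mathbb E|b|^2+\gamma\|h\|_2\,\mathbb E|b|)$ to $|R_2|$. Altogether, $|R_2|\le C\gamma\bar v$ in the first case and $R_2=o(\gamma\bar v)$ in the second. □

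### 4.2 Application to sparse grids

We first verify (12). The bound on $L$ is the spline form of the Nikol'skii inequality for hyperbolic crosses, see [15].

**Lemma 3.** *For $V=V_k$ and $m\ge2$, we have $S\le CN_k$, $L\le C2^k$ and $\|\kappa/N_k-1\|_2^2\le C/k$.*

*Proof.* The first bound follows from

$$\kappa(\mathbf t)=\sum_{|\mathbf j|<k}2^{|\mathbf j|}\prod_\mu(1+\chi_{j_\mu}(t_\mu)).$$

As a function of a single coordinate, $\kappa$ is a constant plus $\sum_{j<k}a_j\chi_j$ with $|a_j|\le CN_k/k$. By (5), $|\int\chi_i\chi_j|\le C2^{-|i-j|}$, so the variance in this coordinate is at most $CN_k^2/k$. The Efron–Stein inequality and $\int\kappa=N_k$ give the third bound.

For a univariate spline $f$ with $f_j=Q_jf$, (4) yields $\|f_i\|_\infty\le C2^{i/2}\|f_i\|_2$. Hence

$$\|f\|_4^2\le2\sum_{i\le j}\|f_if_j\|_2\le C\sum_{i\le j}2^{-(j-i)/4}\,2^{i/4}\|f_i\|_2\,2^{j/4}\|f_j\|_2\le C\sum_j2^{j/2}\|f_j\|_2^2 .$$

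We apply this in each variable in turn, using Minkowski's integral inequality. For $f\in V_k$, we obtain $\|f\|_4^2\le C\sum_{\mathbf j}2^{|\mathbf j|/2}\|Q_{\mathbf j}f\|_2^2\le C2^{k/2}\|f\|_2^2$. □

Theorem 1 now gives stability for a large constant ratio $n/N_k$. It does not yet give the threshold $1$, because $\kappa/N_k$ is close to $1$ only on average. We therefore construct a weight that damps the exceptional points. Lowering leverage scores by reweighting is an idea from matrix sampling [10]. The difficulty here is to keep the weight bounded below independently of $k$. The weight enters only the proof, not the algorithm.

**Lemma 4.** *Let $m\ge3$ and $\delta>0$. There is $w_*>0$ such that, for all large $k$, some continuous $W:\Omega\to[w_*,1]$ satisfies*

$$W(\mathbf t)f(\mathbf t)^2\le(1+\delta)N_k\int Wf^2\qquad\text{for all }f\in V_k,\ \mathbf t\in\Omega .$$

*Proof.* *Construction.* Let $J:=\lceil\sqrt k\rceil$. We divide the levels $0\le j<J^2$ into blocks $\mathcal B_p=\{pJ,\dots,(p+1)J-1\}$, $0\le p<J$, and write $p(j)$ for the block of $j$. Define

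$$e_p(x):=\frac1J\max_{\omega\in\mathbb R}\Big|\sum_{j\in\mathcal B_p}\chi_j(x)e^{\mathrm ij\omega}\Big| .$$

Then $e_p\le C$ and $\operatorname{Lip}e_p\le C2^{(p+1)J}/J$. We claim that

$$\frac1{|I|}\int_Ie_p^2\le CJ^{-1/2}\qquad\text{for all intervals with }|I|=2^{-pJ}.\tag{16}$$

Indeed, $J^2e_p^2\le2\sum_{l=0}^{J-1}|r_l|$ with $r_l=\sum_{j,\,j+l\in\mathcal B_p}\chi_j\chi_{j+l}$. In a product $\chi_i\chi_{i+l}\chi_j\chi_{j+l}$ with $i\le j$, the last index exceeds the other three by at least $\min(l,j-i)$. By (5), the mean of this product over $I$ is $\mathcal O(2^{-\min(l,j-i)})$. So the mean of $r_l^2$ is at most $C(J+2^{-l}J^2)$. Summing the square roots over $l$ proves (16).

For a parameter $T\ge1$, put

$$w_p:=\exp\Big(-\frac TJ\sum_{p'<p}e_{p'}\Big),\qquad w:=w_J,\qquad u_p:=w_p-w_{p+1},\qquad W(\mathbf t):=\prod_\mu w(t_\mu).$$

We write $C_T$ for constants that may also depend on $T$. Then

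$$e^{-CT}\le w_p\le1,\qquad0\le u_p\le Te_p/J,\qquad\operatorname{Lip}w_p+\operatorname{Lip}\sqrt{w_p}\le C_T2^{pJ}J^{-2}.\tag{17}$$

Below, $o(1)$ refers to $k\to\infty$ with $T$ fixed, uniformly in all other variables.

*The levels remain almost orthogonal.* Let $f=\sum_{j<k}f_j$ with $f_j\in U_j$. From $w_p=1-\sum_{p'<p}u_{p'}$, we get

$$\sum_j\int w_{p(j)}f_j^2-\int wf^2=\sum_p\Big(\int u_pf^2-\sum_{j\ge(p+1)J}\int u_pf_j^2\Big).\tag{18}$$

For fixed $p$, split $f=f^-+f^{(p)}+f^+$ into the levels before, in and after $\mathcal B_p$. On each dyadic interval $I$ of length $2^{-pJ}$, the function $f^-$ is a polynomial of degree at most $d$. Hence $|I|\sup_I|f^-|^2\le C\int_I|f^-|^2$, and (16) gives

$$\Big|\int u_p\big(f^2-(f^+)^2\big)\Big|\le2\|f\|_2\,\|u_p(f^-+f^{(p)})\|_2\le\frac{C_T}J\|f\|_2\left(J^{-1/4}\|f\|_2+\|f^{(p)}\|_2\right).$$

The rest of the $p$-th term in (18) equals $\sum_{j\ge(p+1)J}\langle u_pf_j-Q_j(u_pf_j),f^+\rangle$. By (6) and (17), its modulus is at most $C_TJ^{-2}\|f\|_2^2$. Since $\sum_p\|f^{(p)}\|_2\le\sqrt J\|f\|_2$, the sum (18) is at most $C_TJ^{-1/4}\|f\|_2^2$. As $w\ge e^{-CT}$, this shows

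$$\sum_j\int w_{p(j)}f_j^2\le(1+o(1))\int wf^2 .$$

Inequalities between positive semidefinite forms are preserved by tensor products. With $W_{\mathbf j}(\mathbf t):=\prod_\mu w_{p(j_\mu)}(t_\mu)$, we obtain

$$\sum_{|\mathbf j|<k}\int W_{\mathbf j}\,(Q_{\mathbf j}f)^2\le(1+o(1))\int Wf^2\qquad\text{for }f\in V_k.\tag{19}$$

*Point values.* For $f\in U_j$, we apply (6) with $u=\sqrt{w_{p(j)}}$ and use $|Q_j(uf)(x)|^2\le Q_j(x,x)\|uf\|_2^2$. By (17), this gives

$$w_{p(j)}(x)f(x)^2\le2^j\big(1+\chi_j(x)+o(1)\big)\int w_{p(j)}f^2.\tag{20}$$

Fix $\mathbf t$. For $0\le j<J^2$, set

$$a_\mu(j):=w(t_\mu)/w_{p(j)}(t_\mu)\in(0,1],\qquad b_\mu(j):=a_\mu(j)\chi_j(t_\mu),$$

and extend both sequences by zero. The norm of a tensor product of functionals is the product of their norms, so (20) bounds each $Q_{\mathbf j}f(\mathbf t)$. Cauchy–Schwarz in $\mathbf j$ and (19) then yield, for $f\in V_k$,

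$$W(\mathbf t)f(\mathbf t)^2\le(\Sigma+o(N_k))\int Wf^2,\qquad\Sigma:=\sum_{l<k}2^l\,\big((a_1+b_1)*\dots*(a_m+b_m)\big)(l).$$

*The convolution.* We expand $\Sigma$ into $2^m$ terms. The one containing only the $a_\mu$ is at most $\sum_{|\mathbf j|<k}2^{|\mathbf j|}\le N_k$.

For the others, put $x_p=Te_p(t_\mu)/J$ and $y_p=\sum_{p'\ge p}x_{p'}$. On $\mathcal B_p$, the sequence $a_\mu$ has the constant value $e^{-y_p}$. Hence the Fourier transform of $b_\mu$ satisfies

$$\|\hat b_\mu\|_\infty\le\frac{J^2}T\sum_px_pe^{-y_p}\le\frac{J^2}T\sum_p\left(e^{-y_{p+1}}-e^{-y_p}\right)\le\frac{4k}T .$$

All sequences involved are bounded by $C$ and have at most $4k$ nonzero entries. Since $m\ge3$, Fourier inversion and Parseval's identity give, for any such sequences $c_2,\dots,c_m$,

$$\|b_\mu*c_2*\dots*c_m\|_{\ell_\infty}\le\|\hat b_\mu\|_\infty\|c_2\|_{\ell_2}\|c_3\|_{\ell_2}\prod_{i\ge4}\|c_i\|_{\ell_1}\le Ck^{m-1}/T .$$

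Thus $\Sigma\le(1+C/T)N_k$, with $C$ independent of $T$. It remains to choose $T$ with $C/T\le\delta/2$, and then $k$ large. □

We call $\alpha$ *admissible* if $m\ge3$ and $\alpha>1$, or if $m=2$ and $\alpha>\alpha_0$. The constant $\alpha_0=\alpha_0(d)$ is fixed in the next proof.

**Theorem 3 (Well-posedness for sparse grids).** *For admissible $\alpha$, there are $c_1,c_2,k_0>0$, depending on $\alpha,m,d$, such that*

$$\mathbb P[\lambda_{\min}(A_n)<c_1n]\le\exp(-c_2n2^{-k})\le n^{-2d-3}\qquad\text{for }k\ge k_0,\ n\ge\alpha N_k.\tag{21}$$

*Conversely, $A_n$ is singular if $n<N_k$. For every $n$, it is singular with probability at least $\exp(-2n2^{-k})$.*

*Proof.* Let $m\ge3$. Choose $\delta>0$ with $\beta:=1-\sqrt{(1+\delta)/\alpha}>0$, and take $W$ from lemma 4. The space $\sqrt W\,V_k$ has $S\le(1+\delta)N_k$ and, by lemma 3, $L\le Cw_*^{-2}2^k$. We apply theorem 1 to this space with $\lambda=\beta^2n/9$. For large $k$, outside an event of probability $N_k\exp(-2c_2n2^{-k})$ with a suitable $c_2>0$, all $f\in V_k$ satisfy

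$$\sum_if(\mathbf t_i)^2\ge\sum_iW(\mathbf t_i)f(\mathbf t_i)^2\ge\lambda\int Wf^2\ge\lambda w_*\|f\|_2^2 .$$

For $m=2$ and large $\alpha_0$, lemma 3 gives $S\le n/4$. The same argument then applies with $W=1$ and $\beta=1/2$, and $c_2$ does not depend on $\alpha$.

For large $k$ and $n\ge\alpha N_k$, we have $n2^{-k}/\log n\ge\alpha k^{m-2}/C$. This absorbs the factor $N_k$ and proves (21), after enlarging $\alpha_0$ if $m=2$.

For the converse, $A_n$ has rank at most $n$. Moreover, the function $(2^{-k}-t_1)_+^d\in V_k$ vanishes at all samples with probability $(1-2^{-k})^n\geq\exp(-2n2^{-k})$. □

For $m\ge3$, the failure probability is thus $\mathcal O(n^{-\theta})$ for every $\theta$. The converse shows that no fixed ratio $n/N_k$ achieves this if $m\le2$.

From now on, we fix $0<c\le c_1/2$, where $c_1$ belongs to a slightly smaller admissible $\alpha$. Theorem 3 with $n-3$ samples and lemma 3 then give (11) for large $k$, and (12) as $k\to\infty$.

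**Corollary 1 (Regression error for sparse grids).** *Let $\alpha$ be admissible, let $k$ be large and let $n\ge\alpha N_k$. For every $g\in L_2$,*

$$\mathrm{Err}\le E_k^2+C_\alpha\frac{N_k}n\left(E_k^2+\bar\sigma^2\right)+\|g\|_2^2\,e^{-c_2n2^{-k}}.\tag{22}$$

*If the functions $h_k^2/E_k^2$ are uniformly integrable, then, as $k\to\infty$,*

$$\mathrm{Err}=(1+o(1))\,\frac{nE_k^2+N_k\bar\sigma^2}{n-N_k}+\mathcal O\big(e^{-c_2n2^{-k}}\big).\tag{23}$$

*If $g\in H^s_{\rm mix}$, $\bar\sigma=0$ and $k$ is the largest level with $\alpha N_k\le n$, then*

$$\mathrm{Err}\le C_{\alpha,s}\|g\|^2_{H^s_{\rm mix}}\,n^{-2s}\cdot\begin{cases}(\log n)^{2s(m-1)},&0<s<d+1,\\(\log n)^{(2s+1)(m-1)},&s=d+1.\end{cases}$$

*Proof.* Insert theorems 2 and 3 into (2). For (23), note that $v/\bar v$ is a convex combination of $h_k^2/E_k^2$ and a fixed bounded function. The last statement follows from (7), (21), (22) and $2^k\asymp n(\log n)^{1-m}$. □

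To make (23) explicit, we compute $E_k$ in the smoothest case treated in [5]. Put

$$\Gamma(g):=\frac{16}{15}\,768^{-m}\,\|\partial_1^2\cdots\partial_m^2g\|_2^2,\qquad\ell_k:=\frac{k^{m-1}}{(m-1)!}.$$

**Lemma 5.** *Let $d=1$, $g\in H^2_{\rm mix}$ and $\Gamma(g)>0$. Then $E_k^2=(1+o(1))\,\Gamma(g)\,2^{-4k}\ell_k$, and the functions $h_k^2/E_k^2$ are uniformly integrable.*

*Proof.* By (7), the linear maps $g\mapsto\tilde h_k:=4^k\ell_k^{-1/2}h_k$ are uniformly bounded from $H^2_{\rm mix}$ to $L_2$. By density, it suffices to show for every polynomial $g$ that $\|\tilde h_k\|_2^2\to\Gamma(g)$ and $\sup_k\|\tilde h_k\|_4<\infty$.

Let $g$ first be univariate, with piecewise linear interpolant $I_lg\in X_l$. Let $b$ be the $1$-periodic extension of $y^2-y+\frac16$. On $[0,1]$, it is orthogonal to linear functions and has squared norm $1/180$. Taylor's formula gives

$$4^l(g-I_lg)=\tfrac12g''\,\big(b(2^l\cdot)-\tfrac16\big)+\mathcal O(2^{-l}).$$

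We apply $I-P_l$. Clearly $(I-P_l)g''\to0$ in $L_2$. Also $P_l(g''b(2^l\cdot))\to0$, since $g''$ is constant on each cell up to $\mathcal O(2^{-l})$. Hence $16^l\|g-P_lg\|_2^2\to\|g''\|_2^2/720$, and taking differences gives $16^j\|Q_jg\|_2^2\to\|g''\|_2^2/768$.

Now let $g$ be an $m$-variate polynomial. By polarization, the numbers $16^{|\mathbf j|}\|Q_{\mathbf j}g\|_2^2$ are bounded and tend to $768^{-m}\|\partial_1^2\cdots\partial_m^2g\|_2^2$ as $\min_\mu j_\mu\to\infty$. Moreover,

$$\sum_{|\mathbf j|\ge k}16^{-|\mathbf j|}=(1+o(1))\tfrac{16}{15}\,16^{-k}\ell_k,$$

and the indices with bounded $\min_\mu j_\mu$ contribute a vanishing fraction of this sum. This proves $\|\tilde h_k\|_2^2\to\Gamma(g)$.

For the $L_4$ bound, we use Bochkarev's theorem [4] that the Franklin system is an unconditional basis of $L_4[0,1]$. The spaces $U_j$ are spanned by disjoint blocks of this system. Khintchine's inequality therefore gives $\|f\|_4\le C\|(\sum_j|Q_jf|^2)^{1/2}\|_4$. Applying this and the triangle inequality in $L_2(\Omega)$ for one variable after another, we get

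$$\|h_k\|_4^2\le C\sum_{|\mathbf j|\ge k}\|Q_{\mathbf j}g\|_4^2 .$$

By (4) and the interpolation estimate above, $\|Q_{\mathbf j}g\|_\infty\le C_g4^{-|\mathbf j|}$. Hence $\|\tilde h_k\|_4$ is bounded. □

**Corollary 2 (Optimal coupling and exact convergence rate).** *Let $d=1$, $g\in H^2_{\rm mix}$ and $\Gamma=\Gamma(g)>0$. For admissible $\alpha$, $n\ge\alpha N_k$ and $k\to\infty$,*

$$\mathrm{Err}=(1+o(1))\,\frac{n\,\Gamma\,2^{-4k}\ell_k+N_k\bar\sigma^2}{n-N_k}.\tag{24}$$

*In particular, the following holds.*

1. *Let $\bar\sigma>0$ (noisy case), $m\ge2$ and $2^kn^{-1/5}\to x\in(0,\infty)$. Then*
$$\mathrm{Err}=(1+o(1))\,\frac{\Gamma x^{-4}+\bar\sigma^2x}{5^{m-1}(m-1)!}\;n^{-4/5}(\log_2n)^{m-1}.$$
*The constant is smallest for $x^5=4\Gamma/\bar\sigma^2$.*

2. *Let $\bar\sigma=0$ (noiseless case), $m\ge3$ and $n/N_k\to x\in(1,\infty)$. Then*
$$\mathrm{Err}=(1+o(1))\,\frac{x^5}{x-1}\cdot\frac{\Gamma}{((m-1)!)^5}\;n^{-4}(\log_2n)^{5(m-1)}.\tag{25}$$
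*The constant is smallest for $x=5/4$. For given $n$ and fixed $1<\alpha\le31/30$, the largest level with $N_k\le\frac{30}{31}n$ is asymptotically optimal among all levels with $\alpha N_k\le n$.*

*Proof.* Formula (24) follows from (23) and lemma 5, since (21) bounds the exponential term by $n^{-5}=o(E_k^2)$. Inserting $N_k=(1+o(1))2^k\ell_k$ gives the two rates, and differentiation gives the minimizers.

For the last claim, let $\varphi(x)=x^5/(x-1)$. Lowering the level by one asymptotically doubles $x$, and $\varphi(x)\le\varphi(2x)$ holds exactly for $x\ge31/30$. After passing to subsequences, this settles the comparison with all levels at bounded distance from the stated one. Levels at unbounded distance below it are worse, because $\mathrm{Err}\ge E_k^2$ and $E_{k-1}^2/E_k^2\to16$. □

By (3), these formulas are upper bounds for the truncated estimator of [5]. If $\|g\|_\infty<r$, then (25) is also an equality for that estimator. Indeed,

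$$\|h_k\|_\infty\le C\sum_{|\mathbf j|\ge k}2^{|\mathbf j|/2}\|Q_{\mathbf j}g\|_2\le C_g2^{-3k/2}k^{m-1}.$$

On $\mathcal E_n$, this gives $\|f_{n,V_k}-P_{V_k}g\|_\infty^2\le S\|h_k\|_\infty^2/c\to0$. So the truncation is inactive on $\mathcal E_n$ for large $k$, and the complement is negligible by (21).

## 5 Conclusion

For $m\ge3$, sparse grid least squares regression is stable as soon as the number of uniform samples exceeds the number of unknowns by any fixed factor. Under a uniform integrability condition on the residual, its error is determined to leading order by the best approximation error, the noise variance and $N_k/n$. The stability and error bounds hold for all spline degrees, which also answers the question about higher-order splines raised in [5].

The sparse grid results are asymptotic. The constants $c_1$ and $k_0$ obtained from lemma 4 deteriorate quickly as $\alpha\to1$, and we have not studied the behavior at small levels. For $m=2$, we do not know the smallest oversampling factor that gives stability with probability tending to one. Regularized and adaptive methods are not covered.
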